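\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}

\begin{document}

\title{Self-organized criticality from dynamical synapses on a slowly driven quenched network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Simulations suggest that synaptic depression can hold a neuronal network at its critical point. The supporting theory is mean-field, and often assumes a recovery time that grows with the network size. Here we prove self-organized criticality for the excitable automaton of Costa, Copelli and Kinouchi on a quenched random network with $K$ out-links per site, a size-independent recovery rate $r$, and random stimulation at rate $h$. The infinite-size limit is taken first, $\lambda=h/r$ is small, and $r$ is small depending on $\lambda$. For every $K\ge2$, every depression fraction $u\in(0,1)$ and every uniform positive initial strength, the synaptic baseline $A$ may lie anywhere in $(1/K,3/4)$. From a subcritical start it may lie anywhere in $(1/K,1]$ if $K\ge16$, or if $K\ge10$ and $u\le0.1$. At every time after a transient, the network is at a distance of order $\lambda$ from criticality. The tail of the avalanche size is asymptotically that of the law $s^{-3/2}e^{-s/s_0}$, with $s_0$ of order $\lambda^{-2}$, and the duration has exponent $2$. The mean branching ratio nevertheless stays strictly above $1$.
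\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A system with a continuous phase transition is critical only on a thin subset of its parameter space. Self-organized criticality (SOC) proposes that slow feedback finds this subset~\cite{BTW}. The mechanism is well understood physically when the bulk dynamics is conservative~\cite{Dickman}, and there are now proofs for activated random walk~\cite{HJJM}. Neuronal networks are not conservative. Levina, Herrmann and Geisel proposed that synaptic depression supplies the feedback~\cite{LHG}. Bonachela, Mu\~noz and collaborators answered that such systems only hover around the transition, mixing subcritical and supercritical avalanches, and called this self-organized quasi-criticality (SOqC)~\cite{BM09,B10}.

Costa, Copelli and Kinouchi~\cite{CCK} asked whether dynamical synapses can do better, and proposed a sparse network of excitable automata as a candidate. They left two difficulties. First, their results concern an annealed model, in which the correlations between synapses are destroyed by construction. Second, their recovery time grows with the number $N$ of neurons, which a synapse cannot know. They suggested that a long but size-independent recovery time might suffice. Campos {\it et al.}~\cite{Campos} then simulated the quenched model and found that the correlations matter. The mean branching ratio settles near $1.1$, while the leading eigenvalue of the synaptic matrix settles near $1$.

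The closest rigorous result we know is that of R\'ath and T\'oth~\cite{RT}, who proved that a forest fire on the complete graph becomes critical and stays so. Aldous constructed a critical frozen percolation process on the binary tree~\cite{Aldous}. Both works rely on closed equations for a few distributions, which are not available for quenched synapses. For synaptic depression, Cormier, L\"ocherbach and Schmutz~\cite{CLS} give a local stability criterion for a mean-field equation. The theory of avalanches on weighted networks in~\cite{Larremore} takes the weights as given.

Here we prove that the quenched model, with size-independent rates and weak random stimulation, reaches a critical state and remains there. We let $N\to\infty$ first. We then assume the double separation of time scales familiar from forest fires~\cite{VZ}: avalanches are fast compared with recovery, and recovery is fast compared with the stimulation of one site. The theorem covers every synaptic baseline $1/K<A<3/4$. From a subcritical start it covers every $1/K<A\le1$ when $K\ge16$, or when $K\ge10$ and $u\le0.1$. This includes the values $K=10$, $u=0.1$ and $A=0.9$ or $1$ used in~\cite{CCK}. We obtain the avalanche exponents and the size scaling function at each large time, with no time averaging. We also prove that the mean branching ratio exceeds $1$. The precise statement is Theorem~\ref{main} in Section~\ref{results}.

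\section{The model}

Each of $N$ sites chooses $K\ge2$ distinct children uniformly among the other sites, independently and once and for all. A site is a parent of each of its children. Its state is $0$ (quiescent), $1$ (firing) or one of $2,\dots,n-1$ (refractory), where $n\ge2$. Let $F_j(t)$ be the indicator that $j$ fires at time $t$. The outgoing synapses of $j$ share a strength $x_j(t)$, called $P_{ij}(t)$ in~\cite{CCK}. The rules are:
\begin{itemize}
\item Transmission: if $j$ fires at time $t$, each child receives an input at time $t$ with probability $x_j(t)$. This is decided by an independent uniform variable, or coin, for each link and time.
\item Driving: at each time, each site independently receives an external input, or stimulus, with probability $h>0$.
\item Firing: a quiescent site with at least one input at time $t$ fires at time $t+1$. The other states advance deterministically, $1\to2\to\dots\to n-1\to0$.
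\item Depression and recovery: with $0<u<1$, $1/K<A\le1$ and $0<r<1-u$,
\begin{equation}\label{dyn}
x_j(t+1)=x_j(t)+r\,(A-x_j(t))-u\,x_j(t)F_j(t).
\end{equation}
\end{itemize}
At time $0$ all sites are quiescent and $x_j=x_0\in(0,A]$.

The network, the automaton and Eq.~\eqref{dyn} are those of~\cite{CCK}. We have replaced the two rules that refer to the network as a whole. The recovery rate $\epsilon/NK$ becomes a constant $r$. Reseeding after global silence becomes the local stimulation of~\cite{KC}. We write $\lambda=h/r$ and assume one of the following:
\begin{itemize}
\item[(H1)] $A<3/4$;
\item[(H2)] $K\ge16$ and $x_0<1/K$;
\item[(H3)] $K\ge10$, $u\le1/10$ and $x_0<1/K$.
\end{itemize}

To test the synapses at time $t$, freeze them, silence the network, switch off the stimuli, and make one uniformly chosen site fire. The resulting avalanche has size $S$ (its number of spikes) and duration $D$ (its number of generations). Its law, given the network and the synapses, converges in probability as $N\to\infty$ to a deterministic law $\PP_t$, in the sense of any fixed number of generations.

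Let $\Phi_k(t)$ be the mean size of generation $k$ under $\PP_t$. Equivalently, $\Phi_k(t)=\lim_N N^{-1}\mathbf 1^{\top}P(t)^k\mathbf 1$, where $P(t)$ is the synaptic matrix. Define
\begin{equation*}
\sigma=\Phi_1,\qquad \Lambda=\limsup_{k\to\infty}\Phi_k^{1/k},\qquad \chi_l=\sum_{k=0}^{l}\Phi_k,\qquad \chi=\chi_\infty .
\end{equation*}
Here $\sigma$ is the branching ratio of~\cite{CCK} and $\chi$ is the mean avalanche size. The growth factor $\Lambda$ is the infinite-volume counterpart of the eigenvalue measured in~\cite{Campos}. Finally, $\rho(t)$ is the limiting density of firing sites in the running network.

\section{Quenched analysis}

Positive constants $c,C$ depend only on $K,n,A,u,x_0$ and on the exponent of any $L^p$ norm involved. Further dependence is shown by subscripts, and $f\asymp g$ means $cg\le f\le Cg$. Throughout, $\lambda$ is sufficiently small and $r$ is sufficiently small given $\lambda$.

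The plan is to show that $\chi$ grows at a rate of order $r\chi^2$ through recovery and decreases at a rate of order $h\chi^3$ through depression. Correlations could spoil this by concentrating the activity on rare sites. Lemmas~\ref{LY}--\ref{gap} exclude that as long as $K\EE x^2$ stays below $1$, and Lemma~\ref{second} shows that it does.

\medskip\noindent{\it The limiting tree.}
The history of a site up to time $t$ depends only on the sites within distance $t$ upstream. As $N\to\infty$, the neighborhood needed for a fixed number of generations becomes a tree with Poisson numbers of parents. The neighborhoods of two random seeds become independent, so Chebyshev's inequality gives the convergence stated above. This reduction is standard for directed random graphs; see for example~\cite{FLO}.

Let $\omega$ be the Galton--Watson tree of ancestors of a root, with Poisson$(K)$ parents per site, together with all its stimuli and coins. Quantities without a site index, such as $x=x(t)$, refer to the root and are functions of $\omega$. Let $\omega_j$ be the part of $\omega$ rooted at $j$. Let $\omega'$ be an independent copy of $\omega$. Form $\omega^+$ by making the root of $\omega$ an extra parent of the root of $\omega'$, with fresh coins. Write $f'=f(\omega')$ and $f^+=f(\omega^+)$. The Mecke formula for Poisson processes~\cite[Theorem 4.1]{LP} gives
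\begin{equation}\label{mecke}
\EE\Big[f\sum_j g(\omega_j)\Big]=K\,\EE[g f^+],
\end{equation}
where $j$ runs over the parents of the root. Under $\PP_t$ the avalanche is a multitype branching process started from type $\omega$. An individual of type $\omega$ has a Binomial$(K,x)$ number of offspring, whose types are conditionally independent copies of $\omega^+$.

At each time $t$ we use the operator
\begin{equation*}
\TT g=x\sum_j g(\omega_j),\qquad\text{with adjoint}\qquad \TT^*f=K\,\EE[x^+f^+\mid\omega].
\end{equation*}
For a directed path $\gamma$, let $|\gamma|$ be its number of sites and $x^\gamma=\prod_{j\in\gamma}x_j$. A path {\it leads into} $i$ if it is empty or ends at a parent of $i$. Let $v_k$ be the sum of $x^\beta$ over the paths of $k$ sites leading into the root, so that $v_0=1$ and $xv_k=\TT^kx$. By \eqref{mecke}, the expected sum of $f$ over the types in generation $k$ is $\EE[v_kf]$. In particular $\Phi_{k+1}=\EE v_{k+1}=K\EE\TT^kx$. Put
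\begin{equation*}
v=\sum_{k\ge0}v_k,\qquad y=xv,\qquad w=\sum_{k\ge0}\TT^{*k}1 .
\end{equation*}
Since $v=1+\sum_jy(\omega_j)$, we have
\begin{equation}\label{palm}
Y:=\EE y=\EE[xw]=\frac{\chi-1}{K},\qquad \EE[vf]=\EE f+K\,\EE[yf^+].
\end{equation}

\medskip\noindent{\it A single neuron.}
Let $q=1-u/(1-r)$, $a_k=A(1-(1-r)^k)$ and $\bar a=a_t+x_0(1-r)^t$. For $0\le a<\bar a$, let $k(a)$ be the largest $k\le t$ with $a_k\le a$. Let $J(a)$ be the number of spikes of the root in the window $W(a)=\{t-k(a),\dots,t-1\}$. Solving \eqref{dyn} gives
\begin{equation}\label{rep}
x=\int q^{J(a)}\,da,
\end{equation}
where integrals in $a$ run over $[0,\bar a)$ unless limits are shown. Define
\begin{equation*}
Q(a)=u\sum_{s\in W(a)}x(s)F(s),\qquad R(a)=\prod_{s\in W(a)}\Big(1-\frac{u\,x(s)F(s)}{1-r}\Big).
\end{equation*}
If $\eta(a)$ counts the inputs sent to a given child during $W(a)$, then $R(a)=\EE[q^{\eta(a)}\mid\omega]$. Put $\tau(a)=-A\log(1-a/A)$, so that $Ark(a)\le\tau(a)$. Iterating \eqref{dyn} over $W(a)$ gives
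\begin{equation}\label{Q}
a-x-r\le Q(a)\le x(t-k(a))-x+\tau(a),\qquad 1-\frac{Q(a)}{1-r}\le R(a)\le e^{-Q(a)} .
\end{equation}
A time $s<t$ belongs to $W(a)$ for a fraction at most $(1-r)^{t-s}$ of the values of $a$. Also $A-x\ge u\sum_{s<t}(1-r)^{t-s-1}x(s)F(s)$. Hence
\begin{equation}\label{meanR}
\frac1{\bar a}\int R(a)\,da\ge1-A+x .
\end{equation}

Summing \eqref{dyn} over a time interval $I$ gives $u\sum_{s\in I}x_j(s)F_j(s)\le1+r|I|$. So, given the tree, the expected numbers of inputs and of spikes during $I$ of a site with $d$ parents are at most
\begin{equation}\label{resource}
C(1+d)(1+r|I|).
\end{equation}
Since $x\ge(x_0/2)\,q^{J(x_0/2)}$, Markov's inequality gives, uniformly in $t$,
\begin{equation}\label{tight}
\PP(x<\delta)\le C/\log(1/\delta)\qquad(0<\delta<1).
\end{equation}
In particular $Y\ge\EE x\ge c$, and so $Y\asymp\chi$.

\begin{lemma}\label{dead}
{\rm(i)} $x^+\le x'+nr$ and $\EE[x^+\mid\omega,\omega']\ge\int q^{J'(a)}R(a)\,da-nr$.

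{\rm(ii)} If $\tilde J(a)$ counts the inputs received by the root during $W(a)$, then
\begin{equation*}
\PP\big(J(a)\ne\tilde J(a)\big)\le C(1+\tau(a))\Big(r+\max_{t-k(a)-n\le s\le t}\rho(s)\Big).
\end{equation*}
\end{lemma}

\begin{proof}
(i) The spikes of a site are at least $n$ steps apart. A site with an input at time $s-1$ fires at some time in $[s-n+1,s]$. Indexing windows by their length, we get
\begin{equation*}
J'_k\le J^+_{\min(k+n,t)},\qquad J^+_k\le(J'+\eta)_{\min(k+n,t)} .
\end{equation*}
In \eqref{rep} the lengths $k<t$ have decreasing weights $rA(1-r)^k$, so a shift by $n$ costs at most $nr$. Thus $\int q^{J'+\eta}\,da-nr\le x^+\le x'+nr$.

(ii) The two counts agree unless an input arrives at time $t-k(a)-1$ or $t-1$, or an input in $W(a)$ is fewer than $n$ steps from another input. Two such inputs cannot come from the same parent, and different parents and stimuli are independent. The mean number of inputs at time $s$ is at most $h+K\rho(s)$. Now use \eqref{resource}.
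\end{proof}

\medskip\noindent{\it The frozen network.}
Under (H1) fix $\theta_*$ with $1/(4(1-A))<\theta_*<1$. Otherwise we may assume $A\ge3/4$, and we put $\theta_*=0.98$. Let
\begin{equation*}
L=\lceil\lambda^{-2}\rceil,\qquad X(t)=\chi_L(t),\qquad \theta(t)=K\,\EE[x(t)^2].
\end{equation*}
Call a time $t$ {\it regular} if $\theta(t)\le\theta_*$ and $X(t)\le\lambda^{-3/2}$. Fix $3/2\le p_0<p_1<2$ with $K(\theta_*/K)^{p_0/2}<1$. The dual exponents satisfy $2<p_1^*<p_0^*\le3$. The first inequality below is of Lasota--Yorke type~\cite{LaY}.

\begin{lemma}\label{LY}
For each finite $p\ge p_0$ there is a constant $\vartheta<1$ such that, at regular times and for all $g\ge0$,
\begin{gather}
\|\TT g\|_p\le\vartheta\|g\|_p+C\|g\|_1,\label{ly1}\\
\TT g\le C\|g\|_p\,x+\tilde g\quad\text{for some $\tilde g\ge0$ with }\|\tilde g\|_p\le\vartheta\|g\|_p.\label{ly2}
\end{gather}
Moreover $\chi\le CX$, and for all $l\ge1$,
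\begin{equation}\label{sums}
\sum_{k\le l}\big(\|\TT^k\|_p+\|v_k\|_p\big)\le C\chi_l,\qquad
\sum_{k\ge l}\big(\|\TT^k\|_p+\|v_k\|_p\big)\le C\chi^2/l .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{dead}(i) and $x^+\le1$, there is a constant $\theta_1<1$ with $K\EE[(x^+)^p\mid\omega]\le\theta_1$. Let $\|g\|_p=1$ and write $\sum_jg(\omega_j)=G+H$, where $G$ is the largest term. By \eqref{mecke},
\begin{equation*}
\EE[(xG)^p]\le K\EE[g^p(x^+)^p]\le\theta_1 .
\end{equation*}
Also $H\le\sum_{i\ne j}\sqrt{g(\omega_i)g(\omega_j)}$, so independence of the parents gives $\|H\|_s\le C_s\|g\|_{s/2}$ for $s\ge1$. Take $s=p$ and use $\|g\|_{p/2}\le\delta+C_\delta\|g\|_1$ to obtain \eqref{ly1}. Take $s=2p$ and use $\TT g\le Bx+xG+H^2/B$, with $B$ large, to obtain \eqref{ly2}.

Iterating \eqref{ly2} and \eqref{ly1}, respectively, gives
\begin{equation*}
\|\TT^kg\|_1\le C\sum_{i\le k}\vartheta^i\Phi_{k-i},\qquad
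\|\TT^kg\|_p\le\vartheta^k+C\sum_{i<k}\vartheta^{k-1-i}\|\TT^ig\|_1 .
\end{equation*}
Together with $\|v_{k+1}\|_p\le C\|\TT^k\|_p$, this proves the first bound in \eqref{sums}.

Since $X/L\le\sqrt\lambda$, some $1\le k\le L$ has $\|\TT^k\|_2\le1/2$. By submultiplicativity $\sum_{i\ge0}\|\TT^i\|_2\le CX$, and hence $\chi\le CX$. Submultiplicativity also gives $\sum_k(k+1)\|\TT^k\|_p\le(\sum_k\|\TT^k\|_p)^2$, which proves the second bound.
\end{proof}

Call $g\ge0$ {\it spread} if $\PP(g\ge\delta)\ge\delta$ for a constant $\delta>0$. By the Paley--Zygmund inequality this holds if $\|g\|_p\ge c$ and $\|g\|_s\le C$ for some $p<s$. For example, $y/\chi$ is spread at regular times. By \eqref{tight}, $xg$ is spread whenever $g$ is. Call $f\in L^{p_0^*}$ {\it admissible} if, for some number $\zeta>0$,
\begin{equation*}
\zeta/2\le f\le\zeta+\TT^*f\qquad\text{and}\qquad\TT^*f\le Kf .
\end{equation*}

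\begin{lemma}\label{mix}
At regular times, every admissible $f$ satisfies $\|f\|_{p_0^*}\le C(\zeta+\EE[xf])\le 3C\,\EE f$. If $g$ is spread, then $\EE[gf]\ge c_\delta\,\EE f$.
\end{lemma}

\begin{proof}
For $g\ge0$ with $\|g\|_{p_0}=1$, \eqref{ly2} gives
\begin{equation*}
\EE[gf]\le\zeta+\EE[f\,\TT g]\le\zeta+C\,\EE[xf]+\vartheta\|f\|_{p_0^*}.
\end{equation*}
The first claim follows by duality.

Now let $g$ be spread, and let $Z_m$ be the number of ancestors at depth $m$. Iterating $f\le\zeta+\TT^*f$ gives $\EE f\le K^m\zeta+\EE[fZ_m]$. Let $\mathcal G$ be the event that some ancestor $j$ at depth $m$ has $g(\omega_j)\ge\delta$, that $Z_m\le1/b$, and that all sites at depth less than $m$ have strength at least $b$. By \eqref{tight},
\begin{equation*}
\EE[Z_m^2;\mathcal G^c]\le\EE[Z_m^2(1-\delta)^{Z_m}]+o(1)\qquad\text{as }b\to0,
\end{equation*}
uniformly in $t$ and $g$. The first term tends to $0$ as $m\to\infty$ by bounded convergence, since $Z_m$ tends to $0$ or $\infty$ almost surely. As $\|f\|_2\le C\EE f$, we can fix $m$ and then $b$ so that $\EE[fZ_m;\mathcal G^c]\le\EE f/2$.

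On $\mathcal G$ we have $\TT^mg\ge\delta b^{m+1}Z_m$. Also $\EE[f\,\TT^mg]\le K^m\EE[gf]$. Hence $\EE f\le C_\delta(\zeta+\EE[gf])$. Finally, $\zeta\le2\delta^{-2}\EE[gf]$.
\end{proof}

The function $w=1+\TT^*w$ is admissible with $\zeta=1$, and $\EE w\asymp\|w\|_{p_0^*}\asymp\chi$. The next lemma plays the role of a spectral gap. Its proof combines contraction with overlap, as in Harris' theorem~\cite{HM}. Write $\RR=\sum_{k\ge0}\TT^k$, so that $y=\RR x$.

\begin{lemma}\label{gap}
At regular times, every $f\in L^{p_1^*}$ with $\EE[xf]=0$ satisfies $\|f\|_{p_1^*}\le C\|f-\TT^*f\|_{p_1^*}$.
\end{lemma}

\begin{proof}
We first show that $\|g-\TT g\|_{p_1}\ge c$ whenever $\|g\|_{p_1}=1$ and $\EE[gw]=0$. We may assume $\|g-\TT g\|_{p_1}\le(1-\vartheta)/2$. Then $\|g\|_1\ge c$ by \eqref{ly1}, so $|g|$ is spread and $\EE[|g|w]\ge c\chi$. Hence $\EE[g_\pm w]\ge c\chi/2$, and H\"older's inequality gives $\|g_\pm\|_{p_0}\ge c$. So $g_+$ and $g_-$ are both spread, say with constant $\delta$.

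With probability at least $(1-e^{-K\delta})^2$, the root has one parent with $g\ge\delta$ and another with $g\le-\delta$. Thus $g_0=\min(\TT g_+,\TT g_-)$ is spread. Since $|\TT g|=\TT|g|-2g_0$ and $\TT^*w\le w$,
\begin{equation*}
C\chi\,\|g-\TT g\|_{p_1}\ge\EE[w|g|]-\EE[w|\TT g|]\ge2\EE[wg_0]\ge c\chi ,
\end{equation*}
as claimed.

Given $\varphi$ with $\|\varphi\|_{p_1}=1$, put $g=\RR\varphi-\alpha y$ with $\alpha=\EE[w\RR\varphi]/\EE[wy]$. Here $|\alpha|\le C$, because $\EE[wy]\ge c\chi^2$. Then $\EE[gw]=0$ and $g-\TT g=\varphi-\alpha x$, so $\|g\|_{p_1}\le C$. The lemma follows from $\EE[\varphi f]=\EE[g(f-\TT^*f)]$.
\end{proof}

\medskip\noindent{\it Evolution in time.}
Fix an integer $M\ge L$. Call a spike {\it deep} if it ends a chain of $M$ successive transmissions. Let $\rho_M(t)$ be the probability that the root has a deep spike at time $t$. It vanishes for $t\le M$. Every other spike traces back to a stimulus through fewer than $M$ links, so
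\begin{equation}\label{rho}
\rho(t)\le\rho_M(t)+C_Mh .
\end{equation}
Deep spikes are rare because each one depresses a long path, which recovery must then rebuild.

\begin{lemma}\label{deep}
If $I$ is an interval of at most $1/r$ regular times, then
\begin{equation*}
\sum_{t\in I}\rho_M(t+M)\le C\lambda^{-5}/M+C_Mr .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\gamma$ run over the paths of $M$ sites ending at the root, and let $\gamma_1$ be the first site of $\gamma$. Strengths rise by at most $r$ per step, and future coins are independent of the present. Hence
\begin{equation*}
\rho_M(t+M)\le K\,\EE\sum_\gamma F_{\gamma_1}(t)x^\gamma(t)+C_Mr\rho(t).
\end{equation*}
By \eqref{dyn},
\begin{equation*}
x^\gamma(t+1)\le(1-uF_{\gamma_1}(t))\,x^\gamma(t)+r\sum_{i\in\gamma}x^{\gamma\setminus i}(t)+C_Mr^2 .
\end{equation*}
Combining the two,
\begin{equation*}
u\rho_M(t+M)\le\Phi_M(t)-\Phi_M(t+1)+rK\!\!\sum_{k+l=M-1}\!\!\EE\TT^lv_k+C_Mr(r+\rho(t)).
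\end{equation*}
By \eqref{sums}, both $\Phi_M(t)$ and the middle sum are at most $C\chi^3/M\le C\lambda^{-5}/M$. Sum over $I$ and use \eqref{resource}.
\end{proof}

For a path $\beta$ leading into $i$, let $\mathcal E_{\beta,i}(t)$ be the following event. The first site of $(\beta,i)$ is stimulated at time $t-|\beta|-1$ and fires at the next step. The spike is then transmitted along $\beta$, each site firing in turn, until $i$ fires at time $t$.

\begin{lemma}\label{isolated}
Condition on the tree, and let $d_j$ be the number of parents of $j$. Let $\gamma$ be empty or a path through $i$ ending at the root, and let $U=\beta\cup\gamma\cup\{i\}$. For any interval $I$ with $|I|\le1/r$,
\begin{equation*}
\sum_{t\in I}\Big|\EE[x^\gamma(t);\mathcal E_{\beta,i}(t)]-h(1-u)^{|\beta\cap\gamma|}\EE[x^\beta(t)x^\gamma(t)]\Big|\le C_{|U|}\,r\sum_{j\in U}(1+d_j).
\end{equation*}
\end{lemma}

\begin{proof}
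The times $t\le|\beta|+n$ contribute at most $C_{|U|}h$. For larger $t$, the first expectation is $h$ times its value in the process where the required stimulus is forced to occur. Couple this with the original process by using the same coins and the same other stimuli.

Let $\mathcal Q_t$ be the event that, in the original process, no site of $U$ fires during $[t-|\beta|-n,t]$. By \eqref{resource}, $\sum_{t\in I}\PP(\mathcal Q_t^c)\le C_{|U|}\sum_{j\in U}(1+d_j)$. The event $\mathcal Q_t$, and the strengths on that event, do not depend on the coins of the links leaving $\beta$ in this time range.

The forced stimulus does not change the inputs entering $U$ from outside, because the graph is a tree. So on $\mathcal Q_t$ the forced spike meets no other activity. It reaches $i$ with conditional probability $x^\beta(t)+O_{|U|}(r)$. When it does, $x^\gamma(t)$ becomes $(1-u)^{|\beta\cap\gamma|}x^\gamma(t)+O_{|U|}(r)$. Multiply by $h\le r$ and sum over $I$.
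\end{proof}

\begin{lemma}\label{ode}
There are constants $0<c_0<C_0$ with the following property. Given $\lambda$ and $\varepsilon>0$, there is $M$ such that, for all small $r$ and all regular $t$,
\begin{equation}\label{logistic}
X(t+1)-X(t)=rX(t)^2\big(\alpha_t-\lambda\tilde\alpha_tX(t)\big)+e_t,\qquad \alpha_t,\tilde\alpha_t\in[c_0,C_0].
\end{equation}
Here $\sum_{t\in I}|e_t|\le\varepsilon(1+r|I|)$ for every interval $I$ such that all nonnegative times in $I$ and in $I-M$ are regular.
\end{lemma}

\begin{proof}
It suffices to treat $|I|\le1/r$. We have $X=1+K\EE\sum_\gamma x^\gamma$, summed over the paths ending at the root with $1\le|\gamma|\le L$. By \eqref{dyn}, the increment of $x^\gamma$ is
\begin{equation*}
\sum_{i\in\gamma}\big[r(A-x_i)x^{\gamma\setminus i}-uF_ix^\gamma\big],
\end{equation*}
up to an error of at most $\sum_{i\ne j\in\gamma}(r+F_i)(r+F_j)$. Replace $F_i$ by the number of events $\mathcal E_{\beta,i}(t)$ with $|\beta|<M$ that occur, and apply Lemma~\ref{isolated}.

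We first bound the errors, summed over $I$. Those of Lemma~\ref{isolated} and the terms $r^2$ and $rF_i$ total at most $C_Mr$, by \eqref{resource}. The terms $F_iF_j$ and the replacement error vanish unless a site of $\gamma$ has a deep spike, or two different events $\mathcal E_{\beta,i}(t)$ occur. Two such events need different stimuli, so they contribute at most $C_Mh^2|I|\le C_Mr$. Let $Z$ be the number of sites within depth $L$ of the root. By \eqref{mecke} and \eqref{resource}, deep spikes contribute at most
\begin{equation*}
C_L\sum_{t\in I}\EE[Z;\text{the root has a deep spike at }t]\le C_L\Big(B\sum_{t\in I}\rho_M(t)+\EE[Z^2;Z>B]\Big)
\end{equation*}
for any $B$. By Lemma~\ref{deep}, the total is as small as we wish if we choose $B$, then $M$, then $r$.

Now cut $\gamma$ at $i$. The main terms become
\begin{equation*}
rK\sum_{k+l<L}\EE\,\TT^l\big((A-x)v_k\big)\;-\;uhK\sum_{k+l<L}\ \sum_{m<M}\EE\,\TT^l(xV_{k,m}).
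\end{equation*}
Here $V_{k,m}=\sum(1-u)^{|\beta_1\cap\beta_2|}x^{\beta_1}x^{\beta_2}\le v_kv_m$, summed over the pairs of paths of $k$ and $m$ sites leading into the root. Without the restrictions on $k,l,m$, the two sums would be $\EE[(A-x)vw]$ and $\EE[xVw]$, where $V=\sum_{k,m}V_{k,m}$. By \eqref{sums} and H\"older's inequality, these are at most $C\chi^2$ and $C\chi^3$, and the restrictions change them by at most $C\chi^3/L$ and $C\chi^4/L$.

For the lower bounds, note that
\begin{equation*}
\EE[(A-x)v]\ge(A-1/K)\chi,\qquad \EE V\ge1+\EE\sum_{i\ne j}y(\omega_i)y(\omega_j)=1+(\chi-1)^2 .
\end{equation*}
Since $\|v\|_4\le C\chi$, both $(A-x)v/\chi$ and $xV/\chi^2$ are spread. Lemma~\ref{mix} gives $\EE[(A-x)vw]\ge c\chi^2$ and $\EE[xVw]\ge c\chi^3$. Finally, $\chi/L\le C\sqrt\lambda$ and $\chi\asymp X$.
\end{proof}

\medskip\noindent{\it The second moment of the strengths.}
The next lemma is the only reason for the hypotheses (H1)--(H3).

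\begin{lemma}\label{second}
Under {\rm(H1)}, every time $t$ with $X(t)\le\lambda^{-3/2}$ is regular. Under {\rm(H2)} or {\rm(H3)}, $t$ is regular if $X(s)\le\lambda^{-3/2}$ for all $s\le t$.
\end{lemma}

\begin{proof}
Assume (H1). Choose $1\le l<L$ with $\Phi_{l+1}\le2\sqrt\lambda$, and put $\tilde y=\sum_{k<l}\TT^kx$. Then $\TT\tilde y\le\tilde y+\TT^lx$, so
\begin{equation*}
\EE[x\tilde y]\ge\EE[x\TT\tilde y]-\sqrt\lambda=K\,\EE[\tilde y\,(x^+)^2]-\sqrt\lambda .
\end{equation*}
Both $q^{J'}$ and $R$ are nonincreasing in $a$. Lemma~\ref{dead}(i), Chebyshev's integral inequality and \eqref{meanR} therefore give $\EE[x^+\mid\omega,\omega']\ge x'(1-A+x)-nr$. Put $z=1-A+\EE[x\tilde y]/\EE\tilde y$, so that $z\ge1/4$. Since $\EE\tilde y\ge c$, Jensen's inequality yields
\begin{equation*}
z-(1-A)\ge\theta z^2-C(\sqrt\lambda+r).
\end{equation*}
The maximum of $(z-1+A)/z^2$ is $1/(4(1-A))$, so $\theta\le\theta_*$.

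Now let $A\ge3/4$ and assume (H2) or (H3). Put $\psi(a)=\EE q^{J(a)}$, which is nonincreasing, and $\Theta=K\int2a\psi(a)\,da$. By \eqref{rep}, $\sigma=K\int\psi\,da$ and $\theta\le\Theta$. We have $\Theta(0)=Kx_0^2<0.1$. Also $\psi_{t+1}(rA+(1-r)a)\le\psi_t(a)$, which gives $\Theta(t+1)\le\Theta(t)+3Kr$. By induction it suffices to show that $\Theta(t)\le0.975$ if $\Theta\le0.98$ on $[0,t]$. All these times are then regular. So $Y<\infty$, and by \eqref{rho} and Lemma~\ref{deep}, $\max_{s\le t}\rho(s)\to0$ as $r\to0$, uniformly in $t$.

{\it Step 1: a bound on $\sigma$.} Write $\hat\EE f=\EE[yf]/Y$. Taking $f=x$ in \eqref{palm} and using Lemma~\ref{dead}(i),
\begin{equation}\label{balance}
1-\frac{\sigma}{KY}=K\,\hat\EE x^+\ge K\int\psi(a)\,\hat\EE R(a)\,da-Cr .
\end{equation}
Let $\xi=x(t-k(a))$. Then $y(\xi-x)\le v\xi^2/4$. By \eqref{palm} and Lemma~\ref{dead}(i) at the earlier time, $\EE[v\xi^2]\le(1+KY)(0.98/K+Cr)$. So \eqref{Q} gives
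\begin{equation*}
\hat\EE Q(a)\le\tau(a)+0.245+\frac{0.245}{KY}+Cr .
\end{equation*}
In both cases below, the contribution of $0.245/KY$ is absorbed by the term $\sigma/KY$ in \eqref{balance}. We also use that $z^{-2}\int_0^z\varphi$ is nondecreasing in $z$ when $\varphi$ is convex and $\varphi(0)=0$.

Under (H2), use $R\ge1-Q/(1-r)$. Comparison with $z=A$ gives $\int_0^z\tau\le z^2$ for $z\le A$. As $\psi$ is nonincreasing, $K\int\psi\tau\le\Theta$. Hence $0.755\,\sigma\le1.98+Cr$, and $\sigma\le2.63$.

Under (H3), $R\ge e^{-1.054\,Q}$, and Jensen's inequality gives
\begin{equation*}
K\int\psi(a)(1-a/A)^{1.054A}\,da\le e^{1.054\cdot0.245}+Cr\le1.295 .
\end{equation*}
We have $\int_0^z(1-a/A)^{1.054A}da\ge z-0.59z^2$ for $z\le A$. If $1.054A\ge1$, this follows from Bernoulli's inequality. Otherwise compare with $z=A$ and use $1.054/(1+1.054A)\le0.59$. Hence $\sigma\le1.295+0.59\,\Theta\le1.88$.

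{\it Step 2: a bound on the tail of $\psi$.} Let $\kappa(a)=(1-e^{-a})/a$. This function is convex and decreasing, with $\kappa(1)>0.632$. By \eqref{Q},
\begin{equation}\label{chord}
1-R(a)\ge\kappa(a)(a-x)_+-r .
\end{equation}
The parents form a Poisson process, so $\EE q^{\tilde J(a)}\le\exp(-K\EE[1-R(a)])$. We replace $\tilde J$ by $J$ using Lemma~\ref{dead}(ii), and substitute $s=Ka$. Extend $\psi$ by zero. Monotonicity gives $\int_0^b(2s-b)\psi(s/K)\,ds\le0$, so for $\sigma\le b\le K$,
\begin{equation*}
K\Theta\le b\sigma+\int_b^K(2s-b)\,e^{-\kappa(s/K)(s-\sigma)}\,ds+o(1)\qquad(r\to0).
\end{equation*}

Under (H2) take $b=4$. The right side, without the $o(1)$, is at most
\begin{equation*}
10.52+e^{-0.632\cdot1.37}\Big(\frac4{0.632}+\frac2{0.632^2}\Big)<15.3<0.96\,K .
\end{equation*}
Under (H3) take $b=3$. The function $\kappa(s/K)(s-1.88)=K(1-e^{-s/K})-1.88\,\kappa(s/K)$ is concave. For $K\ge10$ it exceeds $0.96+0.595(s-3)$ at $s=3$ and at $s=K$, and hence in between. The right side, without the $o(1)$, is at most
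\begin{equation*}
5.64+e^{-0.96}\Big(\frac3{0.595}+\frac2{0.595^2}\Big)<9.74\le0.974\,K .
\end{equation*}
In both cases $\Theta(t)\le0.975$.
\end{proof}

\section{Results}\label{results}

\begin{theorem}\label{main}
Let $K,n\ge2$, $0<u<1$, $1/K<A\le1$ and $0<x_0\le A$, and assume {\rm(H1)}, {\rm(H2)} or {\rm(H3)}. There are constants $c,C,\lambda_0>0$ and a positive function $r_0$ such that the following holds in the limit $N\to\infty$. Whenever $0<\lambda=h/r\le\lambda_0$, $r\le r_0(\lambda)$ and $t\ge C/r$:
\begin{itemize}
\item[\rm(a)] $1-\Lambda(t)\asymp\lambda$ and $\chi(t)\asymp1/\lambda$. For fixed $\lambda$, $\sup_{t\ge C/r}\rho(t)\to0$ as $r\to0$.
\item[\rm(b)] There is a cutoff $s_0(t)\asymp\lambda^{-2}$ such that
\begin{equation*}
\PP_t(S\ge s)=(1+o(1))\,\frac{\chi}{\sqrt{\pi s_0}}\int_s^\infty z^{-3/2}e^{-z/s_0}\,dz
\end{equation*}
as $\lambda\to0$ and $s\to\infty$ with $\lambda^2s$ bounded, uniformly in $r$ and $t$.
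\item[\rm(c)] $\PP_t(S\ge s)\asymp s^{-1/2}$ for $1\le s\le\lambda^{-2}$, and $\PP_t(D\ge k)\asymp1/k$ for $1\le k\le c/\lambda$.
\item[\rm(d)] $\sigma(t)\ge1+c$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of {\rm(a)}]
We first find $t_1\le1/r$ with $X(t_1)\le C/\lambda$. If $x_0<1/K$, take $t_1=0$. Otherwise apply Lemma~\ref{isolated} with $i$ the root and $\gamma$ empty, and sum over $|\beta|\le L$. The number of events $\mathcal E_{\beta,i}(t)$ that occur has mean at most $\rho(t)+C_Lh^2$. So by \eqref{resource},
\begin{equation*}
h\sum_{t<\lfloor1/r\rfloor}X(t)\le\sum_{t<\lfloor1/r\rfloor}\rho(t)+C_Lr\le C,
\end{equation*}
and $t_1$ exists.

Apply Lemma~\ref{ode} with $\varepsilon=\min(c_0,1)/10$. We always have $X\ge1$ and $X(t+1)\le X(t)+C_Lr$. Hence $X\le B/\lambda$ on $[t_1,t_1+M]$ for a constant $B\ge2C_0/c_0$. By Lemma~\ref{second}, the times from $t_1$ on are regular as long as $X\le\lambda^{-3/2}$. While $X\ge B/\lambda$, the main term in \eqref{logistic} is at most $-c_0r$, which outweighs the accumulated error apart from an additive $\varepsilon$. So $X$ never exceeds $B/\lambda+1$, and all $t\ge t_1$ are regular.

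Put $b=c_0/2C_0$. While $X\le b/\lambda$, the main term is at least $c_0rX^2/2$, and therefore
\begin{equation*}
\frac1{X(t+1)}-\frac1{X(t)}\le-\frac{c_0r}4+|e_t| .
\end{equation*}
Since $0<1/X\le1$, $X$ exceeds $b/\lambda$ at some time between $t_1+M$ and $C/r$. The same positive drift then keeps it above $b/\lambda-1$. Thus $\chi\asymp X\asymp1/\lambda$. Equation~\eqref{rho} and Lemma~\ref{deep}, with $M$ arbitrary, show that $\sup_{t\ge2/r}\rho(t)\to0$ as $r\to0$.

The growth factor $\Lambda$ is at most the spectral radius of $\TT$ on $L^2$. So $\Lambda^k\le\|\TT^k\|_2$, and \eqref{sums} gives $1-\Lambda\ge c/\chi$. For the converse let $g_k=\RR^kx$. Since $g_{k+1}=g_k+\TT g_{k+1}$, \eqref{ly1} gives $\|g_{k+1}\|_2\le C_1(\|g_k\|_2+\|g_{k+1}\|_1)$. Fix a constant $B_1\ge2C_1$ with $\|x\|_2\le B_1\|x\|_1$. If $\|g_k\|_2\le B_1\|g_k\|_1$, then Lemma~\ref{mix} gives
\begin{equation*}
\|g_{k+1}\|_1=\EE[g_kw]\ge c\chi\|g_k\|_1\ge\|g_k\|_2,
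\end{equation*}
and hence $\|g_{k+1}\|_2\le B_1\|g_{k+1}\|_1$. By induction $\EE g_k\ge(c\chi)^k\EE x$. So the series
\begin{equation*}
\sum_{k\ge0}\delta^k\,\EE g_{k+1}=\sum_{j\ge0}(1-\delta)^{-j-1}\Phi_{j+1}/K
\end{equation*}
diverges at $\delta=1/(c\chi)$. Thus $1-\Lambda\le C/\chi$.
\end{proof}

\begin{proof}[Proof of {\rm(b)}]
We use a ghost field $0<\zeta\le1$, as in percolation~\cite{AB}. Let $m(\omega)$ be the mean of $1-e^{-\zeta S}$ for an avalanche started from type $\omega$. Put $\bar m=\EE m$ and $\mu=\EE[m^+\mid\omega]$. Then $m=1-e^{-\zeta}(1-x\mu)^K$, and so
\begin{equation}\label{m}
-K^2(x\mu)^2\le m-Kx\mu\le\zeta-(x\mu)^2,\qquad m\ge\max(\zeta/2,x\mu).
\end{equation}
Thus $\mu$ is admissible, and $\|\mu\|_{p_0^*}\le C\bar m$ by Lemma~\ref{mix}. Taking $f=m$ in \eqref{palm} gives the exact identity
\begin{equation}\label{ghost}
\bar m=\EE[v(m-Kx\mu)].
\end{equation}
By \eqref{m}, the Cauchy--Schwarz inequality and Lemma~\ref{mix},
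\begin{equation*}
\zeta\chi\ge\EE[vx^2\mu^2]\ge\EE[y\mu]^2/\chi\ge c\chi(\EE\mu)^2 .
\end{equation*}
Since $\bar m\le\zeta+K\EE\mu$, this gives
\begin{equation}\label{upper}
\bar m\le C\sqrt\zeta .
\end{equation}

Now let $\zeta,\lambda\to0$, and expand
\begin{equation*}
m-Kx\mu=\zeta-\tbinom K2x^2\mu^2+O(\zeta^2+\zeta\mu+\mu^3).
\end{equation*}
Every moment of $v/\chi$ is bounded. So H\"older's inequality gives $\EE[v\mu^s]\le C\chi\bar m^s$ for $s=1,2,p_1^*$, and $\EE[v\mu^3]=o(\chi\bar m^2)$. Equation~\eqref{ghost} becomes
\begin{equation}\label{quad}
\bar m+\tbinom K2\EE[vx^2\mu^2]+o(\chi\bar m^2)=(1+o(1))\,\zeta\chi .
\end{equation}
In particular $\zeta\le C\bar m(\bar m+1/\chi)=o(\bar m)$.

Put $\nu=\EE[x\mu]/Y$. By \eqref{m}, $\nu=(1+o(1))\bar m/\chi$ and $|\mu-\TT^*\mu|\le\zeta+K\TT^*(\mu^2)$. Since $\mu\le1$, we have $\|\mu^2\|_{p_1^*}\le\|\mu\|_{p_0^*}^{p_0^*/p_1^*}=o(\bar m)$. Lemma~\ref{gap}, applied to $\mu-\nu w$, therefore gives $\|\mu-\nu w\|_{p_1^*}=o(\bar m)$. Define
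\begin{equation*}
s_0=2K(K-1)\,\EE[vx^2w^2]/\chi .
\end{equation*}
Then $s_0\asymp\chi^2$, by H\"older's inequality and $\EE[vx^2w^2]\ge\EE[yw]^2/\chi\ge c\chi^3$. Because $p_1^*>2$, we may replace $\mu$ by $\nu w$ in \eqref{quad}. This gives $\bar m+\bar m^2s_0/(4\chi)=(1+o(1))\zeta\chi$, that is,
\begin{equation*}
\bar m=(1+o(1))\,\frac{2\chi}{s_0}\big(\sqrt{1+\zeta s_0}-1\big).
\end{equation*}

Take any sequence of parameters and times with $\lambda\to0$, $s\to\infty$ and $s/s_0\to b\in[0,\infty)$. Put $\zeta=z/s$ with $z>0$ fixed. Then
\begin{equation*}
\frac{\sqrt{ss_0}}{2\chi}\int_0^\infty e^{-z\xi}\,\PP_t(S\ge s\xi)\,d\xi\longrightarrow\frac{\sqrt{b+z}-\sqrt b}{z}.
\end{equation*}
The limit is the Laplace transform of the function $\xi\mapsto(2\sqrt\pi)^{-1}\int_\xi^\infty\ell^{-3/2}e^{-b\ell}\,d\ell$. Pointwise convergence of the Laplace transforms of positive measures implies vague convergence of the measures~\cite[XIII.1]{Feller}. Here the densities are monotone and the limiting density is continuous, so they converge at $\xi=1$. This is the assertion.
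\end{proof}

\begin{proof}[Proof of {\rm(c)}]
The upper bound for $S$ is \eqref{upper} with $\zeta=1/s$. The lower bound follows from (b) for $s$ above a constant, and from monotonicity for smaller $s$.

For the duration, put $f_0=1$ and $f_{j+1}=\EE[1-(1-x^+f_j^+)^K\mid\omega]$. This is the probability that an activated child has descendants $j+1$ generations later. Let $b_j=\EE[yf_j]/\chi$. By \eqref{palm} and the Cauchy--Schwarz inequality,
\begin{equation*}
K\chi b_{j+1}\le\EE[v(Kxf_j-x^2f_j^2)]\le\chi(Kb_j-b_j^2),
\end{equation*}
so $b_j\le K/j$. Since $\TT^*f_j/K\le f_{j+1}\le\min(f_j,\TT^*f_j)$, the function $f=1+\sum_{j=k}^{2k}f_j$ is admissible with $\zeta=2$. For $k\ge1$, Lemma~\ref{mix} gives $\EE f\le C\EE[yf]/\chi\le C$. Hence $\PP_t(D>2k+1)\le K\EE f_{2k}\le C/k$.

The function $w_k=\sum_{j\le k}\TT^{*j}1$ is also admissible, and $\EE[yw_k]\le(k+1)Y$ because $\TT y\le y$. So $\|w_k\|_{p_0^*}\le Ck$ and $\chi_k\le1+K\EE w_k\le Ck$. Let $S_k$ count the spikes in generations $0,\dots,k$. Sorting pairs of spikes by their last common ancestor, as in~\cite{AN}, and using \eqref{sums},
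\begin{equation*}
\EE S_k^2\le\EE\Big[(1+Kw_k)^2\sum_{j\le k}v_j\Big]\le Ck^3 .
\end{equation*}
For $Bk^2\le\lambda^{-2}$ it follows that
\begin{equation*}
\PP_t(D>k)\ge\PP_t(S\ge Bk^2)-\PP_t(S_k\ge Bk^2)\ge\frac{c}{\sqrt B\,k}-\frac{C}{B^2k}.
\end{equation*}
Take $B$ to be a large constant.
\end{proof}

\begin{proof}[Proof of {\rm(d)}]
Let $\tilde x=\int q^{\tilde J(a)}da$. The values of $a$ whose windows reach back before time $2/r+n$ have measure at most $Ce^{-rt}$. So by Lemma~\ref{dead}(ii) and the proof of (a), $\|x-\tilde x\|_2$ is smaller than any prescribed constant when $rt$ is large and $r$ is small.

Inputs from different parents add, so $\EE[\tilde x^+\mid\omega]=\int\EE[q^{\tilde J(a)}]R(a)\,da$. By \eqref{palm}, $K\hat\EE|x^+-\tilde x^+|\le\EE[v|x-\tilde x|]/Y\le C\|x-\tilde x\|_2$. The equality in \eqref{balance}, which holds whenever $Y<\infty$, now gives
\begin{equation*}
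\sigma\ge1+K\int\EE[q^{\tilde J(a)}]\,\hat\EE[1-R(a)]\,da-C\lambda-C\|x-\tilde x\|_2 .
\end{equation*}
Restrict the integral to a fixed compact interval inside $(1/K,A)$. This interval lies below $\bar a$ when $rt$ is large. On it, $\EE q^{\tilde J(a)}\ge c$ by \eqref{resource} and Jensen's inequality. Also $\EE[v(a-x)_+]\ge(a-1/K)\chi$, so $v(a-x)_+/\chi$ is spread, and hence so is $y(a-x)_+/\chi$. By \eqref{chord}, $\hat\EE[1-R(a)]\ge c$. The integral is therefore at least a constant. It dominates the two error terms once $\lambda_0$ and $r_0$ are small and $rt$ is large.
\end{proof}

\section{Discussion}

The first feature attributed to SOqC~\cite{BM09,B10} is hovering, in which the power law arises only by averaging over subcritical and supercritical periods. In the regime of Theorem~\ref{main} this does not happen. After the transient the network is never supercritical, and its distance from criticality stays between two constant multiples of $\lambda$. The avalanche law at each single time has the scaling function of a near-critical Galton--Watson process.

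The parameters $A$ and $u$ need no tuning, and no rule refers to $N$. This confirms, for weak random stimulation, the suggestion of~\cite{CCK} that slow size-independent recovery is enough. What remains is a separation of time scales, expressed by inequalities rather than by a matching condition. For each fixed $\lambda$ the state is slightly subcritical, with a cutoff set by the input. A similar role of the input was found for homeostatic plasticity in~\cite{ZWP}.

Causal avalanches can be scale-free even deep in an active phase, because they compete for the same neurons~\cite{Martinello}. That mechanism is not at work here. The law $\PP_t$ is the response of a silent network, so it is the synaptic matrix itself that is critical. Moreover, the density of firing sites tends to zero with $r$.

Part (d) shows that the annealed prediction $\sigma\to1$ fails on the quenched network, as the simulations of~\cite{Campos} indicated. The proof follows their intuitive explanation. A neuron reached by an avalanche has typically received earlier spikes along the same link, so it is more depressed than a typical neuron.

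Several questions remain open. We take $N\to\infty$ first, so we say nothing about the finite-size exponents reported in~\cite{CCK}, the stationary law at fixed $N$, or the convergence of the finite-network eigenvalue to $\Lambda$. We do not treat $h=0$, and we do not estimate $r_0(\lambda)$. We do not show that the amplitudes $\lambda\chi(t)$ and $\lambda^2s_0(t)$, or $\sigma(t)$, converge as $t\to\infty$. Finally, we do not cover $A\ge3/4$ outside (H2) and (H3). There the missing ingredient is the bound of Lemma~\ref{second} on $K\EE x^2$.

\section*{References}

\begin{thebibliography}{99}
\bibitem{BTW} Bak P, Tang C and Wiesenfeld K 1987 {\it Phys. Rev. Lett.} {\bf 59} 381
\bibitem{Dickman} Dickman R, Mu\~noz M A, Vespignani A and Zapperi S 2000 {\it Braz. J. Phys.} {\bf 30} 27
\bibitem{HJJM} Hoffman C, Johnson T, Junge M and Meisel J 2026 Activated random walk exhibits self-organized criticality, arXiv:2605.00207
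\bibitem{LHG} Levina A, Herrmann J M and Geisel T 2007 {\it Nat. Phys.} {\bf 3} 857
\bibitem{BM09} Bonachela J A and Mu\~noz M A 2009 {\it J. Stat. Mech.} P09009
\bibitem{B10} Bonachela J A, de Franciscis S, Torres J J and Mu\~noz M A 2010 {\it J. Stat. Mech.} P02015
\bibitem{CCK} Costa A A, Copelli M and Kinouchi O 2015 Can dynamical synapses produce true self-organized criticality? {\it J. Stat. Mech.} P06004, arXiv:1405.7740
\bibitem{Campos} Campos J G F, Costa A A, Copelli M and Kinouchi O 2017 {\it Phys. Rev. E} {\bf 95} 042303, arXiv:1604.05779
\bibitem{RT} R\'ath B and T\'oth B 2009 {\it Electron. J. Probab.} {\bf 14} 1290, arXiv:0808.2116
\bibitem{Aldous} Aldous D J 2000 {\it Math. Proc. Camb. Phil. Soc.} {\bf 128} 465
\bibitem{CLS} Cormier Q, L\"ocherbach E and Schmutz V 2026 On large networks of integrate-and-fire neurons with short-term synaptic plasticity, arXiv:2607.16017
\bibitem{Larremore} Larremore D B, Carpenter M Y, Ott E and Restrepo J G 2012 {\it Phys. Rev. E} {\bf 85} 066131
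\bibitem{VZ} Vespignani A and Zapperi S 1998 {\it Phys. Rev. E} {\bf 57} 6345
\bibitem{KC} Kinouchi O and Copelli M 2006 {\it Nat. Phys.} {\bf 2} 348
\bibitem{FLO} Fraiman N, Lin T-C and Olvera-Cravioto M 2020 Stochastic recursions on directed random graphs, arXiv:2010.09596
\bibitem{LP} Last G and Penrose M 2017 {\it Lectures on the Poisson Process} (Cambridge: Cambridge University Press)
\bibitem{LaY} Lasota A and Yorke J A 1973 {\it Trans. Amer. Math. Soc.} {\bf 186} 481
\bibitem{HM} Hairer M and Mattingly J C 2011 Yet another look at Harris' ergodic theorem for Markov chains {\it Seminar on Stochastic Analysis, Random Fields and Applications VI} (Basel: Birkh\"auser) p 109
\bibitem{AB} Aizenman M and Barsky D J 1987 {\it Commun. Math. Phys.} {\bf 108} 489
\bibitem{Feller} Feller W 1971 {\it An Introduction to Probability Theory and Its Applications} vol II, 2nd edn (New York: Wiley)
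\bibitem{AN} Aizenman M and Newman C M 1984 {\it J. Stat. Phys.} {\bf 36} 107
\bibitem{ZWP} Zierenberg J, Wilting J and Priesemann V 2018 {\it Phys. Rev. X} {\bf 8} 031018
\bibitem{Martinello} Martinello M, Hidalgo J, Maritan A, di Santo S, Plenz D and Mu\~noz M A 2017 {\it Phys. Rev. X} {\bf 7} 041071
\end{thebibliography}

\end{document}
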